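\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{prob}{Problem}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}

\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\def\RR{\mathbb R}\def\CC{\mathbb C}\def\NN{\mathbb N}\def\TT{\mathbb T}
\def\E{\mathbb E}\def\ii{\mathrm i}\def\ee{\mathrm e}\def\dd{\mathrm d}
\def\al{\alpha}\def\la{\lambda}\def\ep{\epsilon}\def\de{\delta}
\def\ga{\gamma}\def\om{\omega}\def\Ga{\Gamma}
\def\ba{\mathbf a}\def\be{\mathbf e}\def\bJ{\mathbf J}\def\bK{\mathbf K}
\def\cJ{\mathcal J}\def\cK{\mathcal K}\def\cP{\mathcal P}
\def\ot{\otimes\dots\otimes}

\begin{document}

\title{An exact criterion for the recovery of periodicities hidden in $k$-wise independent noise}
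\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study signals $x(t)=w_t\sum_{n=1}^N\al_n\ee^{-\ii\la_nt}+\ep_t$ with a known positive non-increasing envelope $w$ and a $k$-wise independent noise of unknown law. The noise is either centered with bounded variances, or identically distributed (with a mild centering and moment condition if $w_t\not\to0$). Let $r=\lfloor k/2\rfloor$. We prove that strongly consistent estimators of $N$, $\ee^{\ii\la_n}$, and $\al_n$ exist if and only if $r\ge2$ and $\sum t^{r-2}w_t^{2r}=\infty$. So undamped periodicities can be recovered under four-wise independence, but not under three-wise independence. When $r\ge2$ and the series converges, we construct a $k$-wise independent Student noise, with any tail index, whose law is equivalent to that of a damped sinusoid of random frequency in i.i.d.\ noise. The construction rests on a Grothendieck-type inequality for polynomials that are nonnegative on a cube.
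\end{abstract}

\noindent MSC-classes: 94A12, 62F12, 60G30, 42A61, 42A55

\tableofcontents

\section{Introduction}

Suppose that we observe the complex time series
\begin{equation}\label{e:x}
x(t)=w_t\,y(t)+\ep_t,\qquad y(t)=\sum_{n=1}^N\al_nz_n^{-t},\qquad t\in\NN .
\end{equation}
The number $N\ge0$, the distinct points $z_n=\ee^{\ii\la_n}$ of the unit circle $\TT$, and the amplitudes $\al_n\in\CC\setminus\{0\}$ are unknown. Throughout the paper the envelope $w$ is known and satisfies
\[
1\ge w_1\ge w_2\ge\dots>0 .
\]
The choice $w_t\equiv1$ gives the classical problem of hidden periodicities.

An estimator is a sequence of Borel functions of $x(1),\dots,x(m)$, $m\in\NN$. We call it \emph{strongly consistent} for a class of noises if the following holds almost surely (a.s.) for every $y$ and every noise in the class: it returns $N$ for all large $m$, and its suitably numbered estimates of $(z_n,\al_n)$ converge to the true values.

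Karabash and Prestin \cite{KP} constructed such estimators for independent heavy-tailed noise. In their Problem~1 they asked how far the hypotheses on the noise and on the deterministic part can be weakened before recovery becomes impossible. Our goal is to answer this question for two hypotheses taken together: the independence of the noise and the decay of the signal. A sequence is \emph{$k$-wise independent} if any $k$ of its terms are independent. For each $k\ge2$, we find all envelopes that allow recovery.

\textbf{Notation.} We identify $\CC$ with $\RR^2$. Tensor products of Euclidean spaces carry the Euclidean norm, and matrices carry the operator norm. Standard basis vectors are denoted by $\be_J$. A \emph{sign vector} is a random vector uniformly distributed on a finite cube $\{-1,1\}^D$. For any indexed family $X$ we write $X_S=\prod_{i\in S}X_i$. The parameter $\theta=(\varphi,\la)$ ranges over $[-\pi,\pi)^2$ with the uniform probability measure $\dd\theta$, and
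\[
u_t(\theta):=\ee^{\ii(\varphi-\la t)} .
\]

\section{Main results and employed techniques}\label{s:main}

Kavalieris and Hannan \cite{KH} estimated $N$ consistently in autoregressive noise under a fourth moment condition. The estimators of \cite{KP} rely on uniform convergence of random Fourier series \cite{CL,K}. For $w_t\equiv1$ they are strongly consistent in three cases:
\begin{itemize}
\item[(N1)] the noise is i.i.d., centered, and in $L\log L$;
\item[(N2)] the noise is i.i.d., symmetric, and in $L\log\log L$;
\item[(N3)] the noise is independent and symmetric, and $\E|\ep_t|^2=O(t^\nu)$ with $\nu<1$.
\end{itemize}
By rescaling, (N3) also covers $w_t=t^{-\xi}$ with $\xi<1/2$ in symmetric i.i.d.\ noise of finite variance.

Limits of almost sure recovery have mostly been studied under full independence. Shepp \cite{Sh} treated a known signal, and Lev, Peled, and Peres \cite{LPP} treated general families of signals in i.i.d.\ Gaussian noise. The effects of limited independence are known for random walks \cite{BKR,Na}, Boolean functions \cite{BGP}, and Khintchine inequalities \cite{PS}. We know of no corresponding results for hidden periodicities.

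We consider $k$-wise independent noises whose marginal laws satisfy one of two conditions.
\begin{itemize}
\item[(D1)] The $\ep_t$ are identically distributed. If $w_t\to0$, nothing else is required. If $\inf w_t>0$, the law is either symmetric with $\E\ln^+|\ep_t|<\infty$, or centered with $\E|\ep_t|\ln^+|\ep_t|<\infty$.
\item[(D2)] $\E\ep_t=0$ and $\sup_t\E|\ep_t|^2<\infty$.
\end{itemize}
Condition (D1) includes all the marginal laws of (N1) and (N2).

\begin{thm}\label{t:main}
Let $k\ge2$ and $r=\lfloor k/2\rfloor$. Fix one of the conditions (D1), (D2). A strongly consistent estimator for the class of $k$-wise independent noises satisfying this condition exists if and only if $r\ge2$ and
\begin{equation}\label{e:crit}
\sum_{t=1}^\infty t^{r-2}w_t^{2r}=\infty .
\end{equation}
\end{thm}

For $k=4$ and $k=5$ the criterion reads $\sum w_t^4=\infty$.

\begin{cor}
Let $k\ge4$ and $r=\lfloor k/2\rfloor$, and let $\xi,\nu\ge0$ be known.

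(i) For $w_t=t^{-\xi}$ and either class of Theorem \ref{t:main}, strongly consistent recovery is possible if and only if $\xi\le\frac12-\frac1{2r}$.

(ii) For $w_t\equiv1$ and the class of symmetric $k$-wise independent noises with $\E|\ep_t|^2=O(t^\nu)$, it is possible if and only if $\nu\le1-\frac1r$.
\end{cor}

Part (ii) follows on multiplying $x(t)$ by $t^{-\nu/2}$, because our counterexamples have symmetric marginals. Thus no fixed order of independence gives the whole ranges $\xi<1/2$ and $\nu<1$ of \cite{KP}.

The main work lies in the necessity of (\ref{e:crit}). We build a pure noise that imitates a damped sinusoid with probability one (Theorem \ref{t:im}). The closest earlier tool is a theorem of O'Donnell and Zhao \cite[Theorem 1.1]{OZ}. It says that the law of $X\in\{-1,1\}^D$ is within total variation distance $\ee^k(\sum_{1\le|S|\le k}(\E X_S)^2)^{1/2}$ of a $k$-wise independent law with uniform marginals. For $M$ signs biased by a random sinusoid of amplitude $M^{-\xi}$, the sets of size $2r$ contribute a quantity of order $M^{2r-1-4r\xi}$ to this sum. So that bound tends to zero only for $\xi>\frac12-\frac1{4r}$.

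The exact criterion is obtained as follows.
\begin{itemize}
\item For sufficiency, we apply Prony's method to products of $r$ observations, averaged over many scales. The use of higher moments in harmonic retrieval is well established, see \cite{SM}.
\item For necessity, we cancel unwanted moments by mixing, and pass by duality to nonnegative polynomials of degree $k$. This step follows \cite{OZ}; see also \cite{BGP}.
\item We replace the Euclidean bound on the coefficients of these polynomials by a new dimension-free inequality (Proposition \ref{p:G}). Its proof borrows Krivine's sine transform \cite{Kr}, and the Riesz product and self-improvement arguments familiar from Grothendieck's inequality, cf.\ Blei \cite{Bl}.
\item A dyadic decomposition in time and frequency reduces the moments of a random sinusoid to this inequality without logarithmic losses.
\end{itemize}

\section{Consistent recovery}\label{s:up}

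\subsection{Removal of heavy tails}

In this section we prove the sufficiency part of Theorem \ref{t:main}.

\begin{thm}\label{t:up}
Let $r\ge2$ and let (\ref{e:crit}) hold. For each of (D1), (D2), there is an estimator that is strongly consistent for all $2r$-wise independent noises satisfying that condition.
\end{thm}

The estimator works in stages $\ell=1,2,\dots$. Each stage uses a deterministic finite number of observations, and at time $m$ we report the last completed stage. If an operation below is undefined, the stage returns an arbitrary fixed value. Constants in this section may depend on $r$, $w$, $y$, and the noise law, but not on $\ell$ or $t$.

At stage $\ell$ put $s=\exp(-\ell^3)$. Under (D2) let $v_t=x(t)/w_t$. Under (D1) let
\[
v_t=\frac1{sw_t}\left(\im\frac{\ee^{\ii s\re x(t)}}{c_1}+\ii\,\im\frac{\ee^{\ii s\im x(t)}}{c_2}\right).
\]
Here $c_1=c_2=1$ if $\inf w_t>0$. If $w_t\to0$, then $c_i=\phi_i(s)$, where $\phi_1,\phi_2$ are the characteristic functions of $\re\ep_t$ and $\im\ep_t$. These two unknown numbers are replaced by estimates at the end of the proof.

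\begin{lem}\label{l:v}
For large $\ell$ and all $t$,
\[
|\E v_t-y(t)|\le C\ell^{-3},\qquad \E|v_t|^2\le C(sw_t)^{-2}.
\]
\end{lem}

\begin{proof}
The case (D2) is immediate. Under (D1) the second bound holds because $c_i\to1$. For the first we treat the real part, the imaginary part being analogous. We have
\[
\E\re v_t=(sw_t)^{-1}\im\bigl(\ee^{\ii sw_t\re y(t)}\phi_1(s)/c_1\bigr).
\]
If $w_t\to0$, this equals $\re y(t)+O(s^2)$. If $\inf w_t>0$, it suffices to show that $1-\re\phi_1(s)=O(\ell^{-3})$ and $\im\phi_1(s)=O(s\ell^{-3})$. With $X=\re\ep_t$,
\[
1-\re\phi_1(s)\le s+2\Pr(|X|>s^{-1/2})\le C\ell^{-3}.
\]
In the symmetric case $\im\phi_1=0$. In the centered case
\[
|\im\phi_1(s)|\le\E|\sin sX-sX|\le s^{3/2}+2s\,\E\bigl(|X|;\,|X|>s^{-1/2}\bigr)\le Cs\ell^{-3}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:up}}

\emph{Step 1: one scale.} Let $M=M_a=r^{2a}$ and $1\le h\le M$. Consider the $M^{r-1}$ tuples with $t_i\in(iM,(i+1)M]$ for $i<r$ and $t_r=t_1+\dots+t_{r-1}+h$. They satisfy $M_a<t_1<\dots<t_r\le M_{a+1}$. Averaging over them, put
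\[
Z_{a,h}=M^{1-r}\sum v_{t_1}\cdots v_{t_{r-1}}\overline{v_{t_r}},\qquad
\mu_h=\sum_{n=1}^N\al_n^{r-1}\overline{\al_n}\,z_n^h .
\]
For $n\ne n'$, the mean of $(z_n/z_{n'})^t$ over $M$ consecutive integers is $O(1/M)$. Hence Lemma \ref{l:v} gives
\begin{equation}\label{e:bias}
\E Z_{a,h}=\mu_h+O(\ell^{-3}+M^{-1}).
\end{equation}

Write $v_t=\E v_t+\zeta_t$ and expand $Z_{a,h}$. Fix a set $S\subset\{1,\dots,r\}$ of size $d\ge1$, and collect the terms whose centered factors occupy the positions $S$. Products belonging to distinct subtuples $(t_i)_{i\in S}$ are orthogonal, by $2r$-wise independence. A subtuple has at most $M^{r-1-d}$ completions if $d<r$, and one if $d=r$. So each coefficient is $O(M^{-\min(d,r-1)})$, while the moduli of the coefficients have a bounded sum. The collected terms therefore have variance at most
$CM^{-\min(d,r-1)}(sw_{M_{a+1}})^{-2d}$.
Since $(Mw^2)^{-d}\le\max\{1,(Mw^2)^{-r}\}$ for any $w>0$, we obtain
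\[
\Var Z_{a,h}\le Cs^{-2r}/\ga_a,\qquad \ga_a:=\min\{1,\,M_a^{r-1}w_{M_{a+1}}^{2r}\}.
\]

\emph{Step 2: averaging over scales.} Condition (\ref{e:crit}) and the monotonicity of $w$ imply $\sum\ga_a=\infty$. Choose a finite range of integers $a\ge\ell$ on which $\sum\ga_a\ge\ell^9s^{-2r}$, and put $Z_h=\sum\ga_aZ_{a,h}/\sum\ga_a$. Different scales use disjoint sets of times, so their statistics are uncorrelated. Thus $\Var Z_h\le C\ell^{-9}$. By (\ref{e:bias}), Chebyshev's inequality, and the Borel--Cantelli lemma,
\begin{equation}\label{e:Z}
\max_{1\le h\le2\ell}|Z_h-\mu_h|=O(\ell^{-3})\quad\text{a.s.}
\end{equation}

\emph{Step 3: frequencies.} For $\ell\ge N$ the matrix $(\mu_{i+j})_{i,j=1}^\ell$ has rank $N$, and its leading $N\times N$ block is invertible by the Vandermonde factorization. So its nonzero singular values are bounded below uniformly in $\ell$. It differs from $(Z_{i+j})_{i,j=1}^\ell$ by $O(\ell^{-2})$. Hence the number $\widehat N$ of singular values of the latter matrix that exceed $1/\ell$ is eventually $N$.

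If $\widehat N>0$, solve Prony's system
\[
\sum_{j=1}^{\widehat N}q_jZ_{i+j}=-Z_{i+\widehat N+1},\qquad 1\le i\le\widehat N .
\]
Let $\widehat z_{\ell,n}$ be the radial projections onto $\TT$ of the roots of $z^{\widehat N}+\sum q_jz^{j-1}$. With $\mu$ in place of $Z$, the roots would be the distinct points $z_n$. So (\ref{e:Z}) gives $\widehat z_{\ell,n}=z_n+O(\ell^{-3})$ a.s., after renumbering.

\emph{Step 4: amplitudes.} We have $\sum w_t^2=\infty$, since otherwise $w_t^2=O(1/t)$ and (\ref{e:crit}) fails. Choose $T_\ell$ such that $W:=\sum_{t\le T_\ell}w_t^2\ge\ell^2s^{-2}$, and put
\[
B_\ell(z)=W^{-1}\sum_{t\le T_\ell}w_t^2v_tz^t,\qquad z\in\TT .
\]
Summation by parts gives $\E B_\ell(z_n)\to\al_n$, and $\Var B_\ell(z_n)\le C\ell^{-2}$. Hence $B_\ell(z_n)\to\al_n$ a.s. The Lipschitz constant $L_\ell$ of $B_\ell$ satisfies $\E L_\ell\le CT_\ell^2$, so $\sum_\ell(\ell T_\ell)^{-3}L_\ell<\infty$ a.s. We may therefore use the frequencies computed by Step 3 at index $\ell'=\ell T_\ell$: a.s., $B_\ell(\widehat z_{\ell',n})\to\al_n$.

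\emph{Step 5: the unknown normalization.} Suppose that (D1) holds and $w_t\to0$. On the set $|c_1|,|c_2|\ge1/2$, the statistics $Z_h$ and $B_\ell(z)$ are Lipschitz functions of $(c_1,c_2)$, with a constant $K_\ell\ge1$ depending only on $\ell,r,w$. Choose $m$ so that
\[
K_\ell\Bigl(m^{-1/2}+m^{-1}\sum_{t\le m}w_t\Bigr)\le\ell^{-5}.
\]
Let $\widehat c_1=m^{-1}\sum_{t\le m}\ee^{\ii s\re x(t)}$, and define $\widehat c_2$ likewise. Pairwise independence gives $K_\ell\E|\widehat c_i-c_i|\le C\ell^{-5}$. Hence $\sum_\ell\ell^3K_\ell|\widehat c_i-c_i|<\infty$ a.s. Replacing $c_i$ by $\widehat c_i$ thus changes the statistics by $o(\ell^{-3})$, uniformly in $h$ and $z$, and Steps 3 and 4 remain valid. \qed

\section{Noise that imitates a periodicity}\label{s:low}

\subsection{The examples and their consequences}

We use the planar Student densities
\[
f_\beta(z)=\frac{\beta}{2\pi}(1+|z|^2)^{-1-\beta/2},\qquad\beta>0 .
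\]
They satisfy (D1) for all $\beta$, and (D2) for $\beta>2$.

\begin{thm}\label{t:im}
Let $r\ge2$ and $\al>0$. Assume one of the following:
\begin{itemize}
\item[(a)] $f=f_\beta$ for some $\beta>0$, and $\sum t^{r-2}w_t^{2r}<\infty$;
\item[(b)] $f(z)=\pi^{-1}\ee^{-|z|^2}$, and $\sum t^{r-2}w_t^{2r}\ln^rt<\infty$.
\end{itemize}
Let $\eta_t$ be i.i.d.\ with density $f$, and let $\theta$ be uniform and independent of them. There is a $(2r+1)$-wise independent sequence $(\ep_t)$ with marginal density $f$ such that the laws on $\CC^\NN$ of
\[
(\ep_t)_{t\ge1}\qquad\text{and}\qquad\bigl(\al w_tu_t(\theta)+\eta_t\bigr)_{t\ge1}
\]
are mutually absolutely continuous.
\end{thm}

The proof occupies the next three subsections.

\begin{cor}\label{c:im}
Let $\ep$ be the noise of Theorem \ref{t:im}.

(i) If an estimator is strongly consistent for i.i.d.\ noise with density $f$, then on the pure noise $x=\ep$ it a.s.\ reports $N=1$ for all large $m$.

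(ii) Even if $N=1$, $|\al_1|=\al$, and the joint law of $\ep$ are known, no estimator converges in probability to $z_1$ for all frequencies and phases.
\end{cor}

\begin{proof}
Part (i) follows from Fubini's theorem and absolute continuity. For (ii), suppose that such an estimator exists. Take independent uniform $\theta,\theta'$ and apply it to
$\al w_tu_t(\theta)+\al w_tu_t(\theta')+\eta_t$.
Conditionally on $\theta$, this sequence has a law equivalent to that of $\al w_tu_t(\theta)+\ep_t$. So the estimator converges in probability to $\ee^{\ii\la}$. By symmetry it also converges to $\ee^{\ii\la'}$, a contradiction.
\end{proof}

The case $k\le3$ is elementary. It uses the classical fact that the variables $u_t(\theta)$ are pairwise independent and uniform on $\TT$, and the usual symmetrization that removes third moments.

\begin{prop}\label{p:3}
Let $f=f_\beta$, $\al>0$, and $\ee^{(2+\beta)\al}\le3/2$. For any envelope $w$, no estimator converges in probability to $\ee^{\ii\la}$ for all signals $\al w_tu_t(\theta)$ and all three-wise independent noises with marginal density $f$.
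\end{prop}

\begin{proof}
Put $f_{t,\theta}=f(\cdot-\al w_tu_t(\theta))$, $\bar f_t=\int f_{t,\theta}\,\dd\theta$, and $d_{t,\theta}=f_{t,\theta}-\bar f_t$. Since $|\nabla\ln f|\le1+\beta/2$, we have $|d_{t,\theta}|\le\bar f_t/2$. Let $Q^\pm_{\theta,\theta'}$ be the product over $t$ of the laws with densities $\bar f_t+d_{t,\theta}\pm d_{t,\theta'}$, and put
\[
Q_\theta=\frac12\int(Q^+_{\theta,\theta'}+Q^-_{\theta,\theta'})\,\dd\theta' .
\]
Expand the joint density of three coordinates under $Q_\theta$. Terms with an odd number of factors $d_{t,\theta'}$ cancel. Terms with two such factors integrate to zero, by pairwise independence. So under $Q_\theta$ the variables $x(t)-\al w_tu_t(\theta)$ are three-wise independent with density $f$.

A consistent estimator would thus converge in probability to $\ee^{\ii\la}$ under $Q^+_{\theta,\theta'}\,\dd\theta\,\dd\theta'$. This measure is symmetric in $\theta$ and $\theta'$, which gives a contradiction as before.
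\end{proof}

Corollary \ref{c:im} and Proposition \ref{p:3}, with $\beta=3$, prove the necessity part of Theorem \ref{t:main}.

\subsection{A Grothendieck-type inequality}

In this subsection and the next, constants depend only on $r$. Let $\cP$ be the set of real multi-affine polynomials $p(x)=\sum_S\widehat p(S)x_S$, in any finite number $D$ of variables, such that
\[
\deg p\le2r+1,\qquad p\ge0\ \text{ on }[-1,1]^D,\qquad p(0)=1 .
\]
Write $p(x)=\sum_j\langle P_j,x^{\otimes j}\rangle/j!$ with symmetric tensors $P_j$.

Bonami's inequality \cite[Chapter 9]{OD} states that $\|h\|_4^2\le3^d\|h\|_2^2$ for a polynomial $h$ of degree $d$ in independent uniform signs. With H\"older's inequality it gives $\|h\|_2\le3^d\|h\|_1$. Hence
\begin{equation}\label{e:HS}
\|P_j\|\le C\qquad(p\in\cP).
\end{equation}
For $j>r$, nonnegativity gives much more.

\begin{lem}\label{l:rwise}
Let $p\in\cP$ and $r<j\le2r$. If any $r$ of the sign vectors $X^1,\dots,X^j$ are independent, then $|\langle P_j,\E\,X^1\ot X^j\rangle|\le C$.
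\end{lem}

\begin{proof}
The polynomial $h(\zeta)=\E\,p(\sum\zeta_iX^i)$ is nonnegative on the box $[-1/j,1/j]^j$. If at most $r$ of the $\zeta_i$ are nonzero, then $\sum\zeta_iX^i$ has independent centered coordinates, so $h(\zeta)=1$. Thus every nonconstant monomial of $h$ contains at least $r+1$ variables. Its degree is at most $2r+1$, so one of its exponents equals $1$.

It follows that $|h|=h$ has mean $1$ on the box. By equivalence of norms in finite dimension, all coefficients of $h$ are bounded by a constant. The quantity in question is the coefficient of $\zeta_1\cdots\zeta_j$.
\end{proof}

The next lemma is Krivine's construction \cite{Kr}, followed by random sign changes.

\begin{lem}\label{l:Kr}
Let $\Ga$ be a real matrix with $\|\Ga\|\le1$, and let $0<\de\le1/2$. There is a pair of sign vectors $X,Y$ for which the matrix $(\de^{-1}\E X_SY_{S'})_{S,S'\ne\varnothing}$ is within $5\sqrt\de$ of $\Ga$. Here $\Ga$ is placed on the pairs of singletons and extended by zeros.
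\end{lem}

\begin{proof}
Let $c=\ln(1+\sqrt2)$. The operator norm is submultiplicative for entrywise products, so the matrix $(\sin c\Ga_{ii'})$ has norm at most $\sinh c=1$. It is therefore the cross-covariance of two jointly Gaussian standard vectors. By the arcsine formula, their signs satisfy $\E X_iY_{i'}=(2c/\pi)\Ga_{ii'}$. The full matrix $(\E X_SY_{S'})$ is a contraction, because both families are orthonormal.

Now multiply all coordinates by independent signs of mean $\eta$, where $2c\eta^2/\pi=\de$. The entry at $(S,S')$ is multiplied by $\eta^{|S|+|S'|}$. The block of singletons becomes $\de\Ga$, and the remainder has norm at most $2\eta^3\le5\de^{3/2}$.
\end{proof}

\begin{defin}
Let $r<j\le2r$ and $q=j-r-1$. A tensor in $(\RR^D)^{\otimes j}$ is \emph{admissible} if it has the form
\begin{equation}\label{e:adm}
T=\sum_{J\in\cJ,\,K\in\cK}A_{JK}\;V_J\otimes\Ga_0\be_J\otimes(\Ga_1\ot\Ga_r)U_K .
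\end{equation}
Here $\cJ,\cK$ are finite sets. For each $i=1,\dots,r$, the spaces $H^i_K$, $K\in\cK$, are mutually orthogonal subspaces of a Euclidean space $H^i$. The data
\begin{gather*}
A=(A_{JK}),\qquad V_J\in(\RR^D)^{\otimes q},\qquad U_K\in H^1_K\ot H^r_K,\\
\Ga_0:\RR^\cJ\to\RR^D,\qquad\Ga_i:H^i\to\RR^D
\end{gather*}
all have norm at most $1$. For $q=0$ the $V_J$ are scalars.
\end{defin}

\begin{prop}\label{p:G}
$|\langle P_j,T\rangle|\le C$ for every $p\in\cP$ and every admissible $T$.
\end{prop}

\begin{proof}
Fix $p$, and let $\Lambda$ be the supremum of $|\langle P_j,T\rangle|$ over admissible tensors. Each entry of $T$ is the value of the bilinear form $A$ on two vectors of norm at most $1$. Hence $\Lambda<\infty$.

Fix $T$ as in (\ref{e:adm}) and a small $\de>0$. We may assume that $H^i=\RR^{B^i}$ and $H^i_K=\RR^{B^i_K}$, where the sets $B^i_K$ partition $B^i$.

\emph{Step 1: a coupling.} Start with independent sign vectors $X^1,\dots,X^q$ in $\RR^D$, $Y^0$ in $\RR^\cJ$, and $Y^i$ in $H^i$. Denote their expectation by $\E_0$. Let $\chi(x)=\max\{-1,\min\{x,1\}\}$, and put
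\[
F_J=\chi\bigl(\de\langle V_J,X^1\ot X^q\rangle\bigr),\qquad
G_K=\chi\bigl(\de\langle U_K,Y^1\ot Y^r\rangle\bigr).
\]
Let $\sigma,\sigma'$ be the pair given by Lemma \ref{l:Kr} for $A$. Averaging a Riesz product over this pair, define
\begin{align*}
R&=\E_{\sigma,\sigma'}\prod_J(1+\sigma_JF_JY^0_J)\prod_K(1+\sigma'_KG_K)\\
&=1+\sum_{\bJ,\bK}\E(\sigma_\bJ\sigma'_\bK)\,F_\bJ\,Y^0_\bJ\,G_\bK ,
\end{align*}
where $\bJ\subset\cJ$ and $\bK\subset\cK$ run over nonempty sets. Clearly $R\ge0$. For $K\in\bK$ and $i\ge1$, the function $G_\bK$ changes sign when $Y^i$ is negated on $B^i_K$. So averaging $R$ over any one of $Y^0,\dots,Y^r$ gives $1$.

Use $R$ as a new joint density. For $i=0,\dots,r$, draw $X^{q+1+i}$ from the conditional law of $X$ given $Y=Y^i$, where $X,Y$ is the pair of Lemma \ref{l:Kr} for $\Ga_i$. These draws are conditionally independent. If any one of these last $r+1$ vectors is omitted from $X^1,\dots,X^j$, the remaining ones are independent sign vectors. Therefore Lemma \ref{l:rwise} applies.

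\emph{Step 2: its moment tensor.} Let $\widetilde H^i$ be the space of mean zero functions of $Y^i$. Let $\widetilde H^i_\bK$ consist of those that depend only on the blocks $B^i_K$, $K\in\bK$, and are odd in each of these blocks. For distinct $\bK$ these subspaces are orthogonal. Identify $\be_\bJ$ with the function $Y^0_\bJ$, and put
\begin{gather*}
\widetilde A_{\bJ\bK}=\de^{-1}\E\,\sigma_\bJ\sigma'_\bK,\qquad
\widetilde V_\bJ=\de^{-1}\E_0\,F_\bJ\,X^1\ot X^q,\\
\widetilde U_\bK=\de^{-1}G_\bK\in\widetilde H^1_\bK\ot\widetilde H^r_\bK,\qquad
\widetilde\Ga_ih=\de^{-1}\E\,h(Y^i)X^{q+1+i}.
\end{gather*}
Let $\widetilde T$ be given by (\ref{e:adm}) with these data. The expansion of $R$ shows that
\[
\E\,X^1\ot X^j=\de^{r+4}\,\widetilde T,\qquad\text{so}\qquad
|\langle P_j,\widetilde T\rangle|\le C\de^{-r-4}.
\]

\emph{Step 3: comparison.} Embed the old data in the new spaces: identify indices with singletons and $H^i$ with the linear functions of $Y^i$, and extend everything by zero. This does not change $T$. By Lemma \ref{l:Kr}, $\widetilde A$ and $\widetilde\Ga_i$ are within $5\sqrt\de$ of $A$ and $\Ga_i$.

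Since $|\chi(x)-x|\le x^2$, Bonami's inequality shows that $F_J/\de$ and $G_K/\de$ are within $3^r\de$, in $L^2(\E_0)$, of the multilinear forms defining them. Since $|\chi(x)|\le\min\{1,|x|\}$, it also shows that $F_\bJ/\de$ and $G_\bK/\de$ have norms at most $3^r\de$ when the index set has at least two elements. By Bessel's inequality, every $\widetilde V_\bJ$ and $\widetilde U_\bK$ is thus within $3^r\de$ of its old counterpart.

Put $\kappa=\max\{5\sqrt\de,3^r\de\}$. Formula (\ref{e:adm}) is linear in each of its $r+4$ arguments $A,V,U,\Ga_0,\dots,\Ga_r$. So $\widetilde T-T$ is a combination of admissible tensors with total weight at most $(1+\kappa)^{r+4}-1$. Choose $\de=\de(r)$ to make this weight at most $1/2$. Then $\Lambda\le C\de^{-r-4}+\Lambda/2$, which proves the claim.
\end{proof}

\subsection{Averages over frequencies}

For a real sequence $g=(g_t)$ define
\[
s_a=2^{a/2}\max_{2^a\le t<2^{a+1}}|g_t|,\qquad
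\|g\|_*=\Bigl(\sum_{a\ge0}2^{-a}s_a^{2r}\Bigr)^{1/(2r)} .
\]
This norm dominates $\sup|g_t|$. For our monotone envelopes, $\|w\|_*<\infty$ holds exactly when (\ref{e:crit}) fails. If the variables of $p\in\cP$ are the real and imaginary parts of finitely many terms of a complex sequence, put
\[
\Phi_p(g)=\int p\bigl((g_tu_t(\theta))_t\bigr)\,\dd\theta .
\]

\begin{prop}\label{p:av}
There is $C_*=C_*(r)$ such that $|\Phi_p(g)-\Phi_p(g')|\le C_*\|g-g'\|_*$ whenever $p\in\cP$ and $\|g\|_*,\|g'\|_*\le1$.
\end{prop}

\begin{proof}
We may assume that the sequences are finitely supported, so that only finitely many scales occur. Fix $\varphi$ and let $b(\om)=(g_t\ee^{\ii\varphi-2\pi\ii\om t})_t$. We claim that
\begin{equation}\label{e:hom}
\Bigl|\int_0^1\langle P_j,b(\om)^{\otimes j}\rangle\,\dd\om\Bigr|\le C\|g\|_*^j,\qquad1\le j\le2r .
\end{equation}
The term of degree $2r+1$ vanishes on averaging over $\varphi$. So (\ref{e:hom}) bounds all nonconstant homogeneous parts of the polynomial $\Phi_p$, and the proposition follows by polarization.

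\emph{Step 1: localization in frequency.} Let $I_a(\om)$ be the dyadic interval of generation $a$, that is, of length $2^{-a}$, containing $\om$. Let $\om_I$ be the left endpoint of $I$, and put $\tau_a(\om)=2^a(\om-\om_{I_a(\om)})\in[0,1)$. For $n\ge0$ and $I$ of generation $a$, define a vector supported on $[2^a,2^{a+1})$ by
\[
(\Ga^{(n)}\be_I)_t=\ee^{\ii\varphi}\,(-\ii t/2^{a+1})^n\,(g_t/s_a)\,\ee^{-2\pi\ii\om_It},
\]
with $0/0=0$. The vectors $2^{-a/2}\ee^{-2\pi\ii\om_It}$, restricted to their blocks, form an orthonormal system as $I$ runs over all generations. Since $|g_t/s_a|\le2^{-a/2}$, each $\Ga^{(n)}$ is a contraction. Taylor's formula gives
\begin{equation}\label{e:Taylor}
b(\om)=\sum_{n\ge0}\frac{(4\pi)^n}{n!}\sum_as_a\,\tau_a(\om)^n\,\Ga^{(n)}\be_{I_a(\om)} .
\end{equation}

Expand $b^{\otimes j}$ first by generations. As $P_j$ is symmetric, we may arrange the generations in non-decreasing order, with multiplicities at most $j!$. Then fix the Taylor indices $n_1,\dots,n_j$, with sum $n$, and omit their factors $(4\pi)^{n_i}/n_i!$. It is enough to bound the resulting expression by $C(n+1)\|g\|_*^j$.

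\emph{Step 2: sums over scales.} For a tuple $\ba=(a_1\le\dots\le a_d)$ with $1\le d\le r$, put
\[
s_\ba=s_{a_1}\cdots s_{a_d},\qquad W(\ba)=2^{-a_d/2}s_\ba .
\]
A \emph{shape} is a class of tuples with the same differences $a_d-a_i$. Its width is $\Delta=a_d-a_1$. The sequence $\rho_a=2^{-a/(2r)}s_a$ has $\ell^{2r}$-norm $\|g\|_*$, and
\[
W(\ba)\le2^{-\Delta/(2r)}\,2^{-(r-d)a_d/(2r)}\rho_{a_1}\cdots\rho_{a_d}.
\]
Sum the squares over one shape, by H\"older's inequality if $d=r$ and by a geometric series if $d<r$. There are at most $(\Delta+1)^r$ shapes of width $\Delta$. Hence
\begin{equation}\label{e:shape}
\sum_{\text{shapes }\mathcal S}\|W\|_{\mathcal S}\le C\|g\|_*^d,\qquad
\|W\|_{\mathcal S}:=\Bigl(\sum_{\ba\in\mathcal S}W(\ba)^2\Bigr)^{1/2}.
\end{equation}

\emph{Step 3: the case $j\le r$.} Before the contractions are applied, the integral belonging to $\ba$ is a combination of $2^{a_j}$ orthonormal tensors with coefficients at most $2^{-a_j}s_\ba$. Its norm is at most $W(\ba)$, and different tuples give orthogonal tensors. Now (\ref{e:HS}) and (\ref{e:shape}) give the required bound.

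\emph{Step 4: the case $r<j\le2r$.} Put $d=j-r$. Split the ordered generations into the lowest $d$, denoted by $\ba$, and the highest $r$, denoted by $\ba'$. Fix their shapes $\mathcal S$ and $\mathcal S'$. Then $a_d$ determines $\ba$, and $a'_1$ determines $\ba'$. Let $\cJ$ consist of the dyadic intervals of generations $a_d$, $\ba\in\mathcal S$, and let $\cK$ consist of those of generations $a'_1$, $\ba'\in\mathcal S'$.

On an interval $K\subset J$, each $\tau_{a_i}$ is an affine function of $\tau_{a'_1}$ with nonnegative coefficients of sum at most $1$. Therefore
\[
\prod_{i\le d}\tau_{a_i}^{n_i}=\sum_{m=0}^n\kappa_m(J,K)\,\tau_{a'_1}^m\quad\text{on }K,\qquad0\le\kappa_m(J,K)\le1 .
\]
Fix $m$. The corresponding part of the moment tensor has the form (\ref{e:adm}), with $\Ga_i=\Ga^{(n_{d+i})}$ for $0\le i\le r$ and
\begin{align*}
V_J&=\bigotimes_{i<d}\Ga^{(n_i)}\be_{I_{a_i}(\om_J)},\\
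U_K&=2^{(a'_1+a'_r)/2}\int_K\tau_{a'_1}^m\bigotimes_{i=1}^r\Bigl(\tau_{a'_i}^{n_{d+i}}\be_{I_{a'_i}(\om)}\Bigr)\dd\om,\\
|A_{JK}|&\le j!\;s_\ba s_{\ba'}\,2^{-(a'_1+a'_r)/2}\,\mathbf 1_{\{K\subset J\}} .
\end{align*}
The multiplicity and $\kappa_m(J,K)$ are included in $A_{JK}$.

We have $\|V_J\|\le1$. Also $\|U_K\|\le1$, since the integral combines $2^{a'_r-a'_1}$ orthonormal tensors with coefficients at most $2^{-a'_r}$. Let $H^i_K$ be spanned by the $\be_I$ with $I\subset K$ of generation $a'_i$. The difference $a'_i-a'_1$ is fixed by the shape, so $I$ determines $K$. Hence, for each $i$, these spaces are orthogonal over all $K\in\cK$.

In the block of $A$ belonging to $(\ba,\ba')$, the rows have disjoint supports of size at most $2^{a'_1-a_d}$. So this block has norm at most $j!\,W(\ba)W(\ba')$, and
\[
\|A\|\le j!\,\|W\|_{\mathcal S}\|W\|_{\mathcal S'} .
\]
Apply Proposition \ref{p:G} to $A/\|A\|$. Summing over $m$ and, by (\ref{e:shape}), over both shapes gives $C(n+1)\|g\|_*^j$.
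\end{proof}

\subsection{Proof of Theorem \ref{t:im}}

We first construct a bounded sequence that ends as a sinusoid, although its multilinear moments of low order all vanish.

\begin{prop}\label{p:b}
Let $\|g\|_*\le1$. There are a random sequence $b_t\in[-1,1]^2$ and a uniform $\theta$ such that:

(i) a.s., $b_t=g_tu_t(\theta)$ for all large $t$;

(ii) every nonempty product of at most $2r+1$ distinct real coordinates of $(b_t)$ has mean zero.
\end{prop}

\begin{proof}
The tails of $g$ tend to zero in $\|\cdot\|_*$. So we can split $\NN$ into consecutive finite intervals $E_0,E_1,\dots$ for which the numbers $\de_i=C_*\|g\mathbf 1_{E_i}\|_*+2^{-i}$ are summable. Below, $S$ is a nonempty set of at most $2r+1$ real coordinates. Let $i(S)$ be the index of the last interval that it meets, and let $m(S)$ be the mean of the corresponding product for the sequence $(g_tu_t(\theta))$.

For $n\le i$, we claim that there is a law $\nu_{n,i}$ on the vertices of the cube with coordinates in $E_n\cup\dots\cup E_i$ such that
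\begin{equation}\label{e:nu}
\int x_S\,\dd\nu_{n,i}=-\de_i^{-1}m(S)\,\mathbf 1_{\{i(S)=i\}} .
\end{equation}
Otherwise a hyperplane separates these numbers from the polytope of attainable moments. It gives a nonzero multi-affine polynomial that is nonnegative at the vertices, and hence on the cube. After normalization we get $p\in\cP$ with $\sum_{i(S)=i}\widehat p(S)m(S)>\de_i$. But this sum equals
\[
\Phi_p(g\mathbf 1_{E_n\cup\dots\cup E_i})-\Phi_p(g\mathbf 1_{E_n\cup\dots\cup E_{i-1}}),
\]
which contradicts Proposition \ref{p:av}.

Draw $\theta$, and run the following procedure independently of it, starting from state $0$. In state $n$ put $Z_n=1+\sum_{i\ge n}\de_i$ and make one of these moves:
\begin{itemize}
\item with probability $1/Z_n$, set $b_t=g_tu_t(\theta)$ on $E_n\cup E_{n+1}\cup\cdots$ and stop;
\item with probability $\de_i/Z_n$, $i\ge n$, fill $E_n\cup\dots\cup E_i$ with a fresh sample from $\nu_{n,i}$ and pass to state $i+1$.
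\end{itemize}
Each move stops the procedure with probability at least $1/Z_0$. This proves (i).

Let $\E_n$ refer to the procedure started from state $n$. Fix $n_0$. We show by downward induction on $n\le n_0$ that $\E_nb_S=0$ for every $S$ located in $E_n\cup\dots\cup E_{n_0}$. Condition on the first move. A move with $i<i(S)$ contributes zero, because the rest of the sequence is independent of the sample just drawn and the induction hypothesis applies to it. A move with $i>i(S)$ contributes zero by (\ref{e:nu}). The move with $i=i(S)$ contributes $-m(S)/Z_n$, and stopping contributes $m(S)/Z_n$. This proves (ii).
\end{proof}

It remains to convert $b$ into a noise. Let $\psi=-\nabla f/f$. Put $L_t=1+\beta/2$ in case (a) and $L_t=4\sqrt{\ln(t+1)}$ in case (b), and let $\psi_t=\psi\mathbf 1_{\{|\psi|\le L_t\}}$. In case (a) we have $\psi_t=\psi$, and in case (b) we have $\psi(z)=2z$. In both cases
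\[
\int\psi_tf=0,\qquad\int|\psi|^4f<\infty,\qquad\sum_t\int|\psi-\psi_t|^2f<\infty .
\]
Also $\sum w_t^4<\infty$. For $r=2$ this follows directly from the hypothesis, and for $r\ge3$ monotonicity gives $w_t=O(t^{-(r-1)/(2r)})=O(t^{-1/3})$.

Set $g_t=2\al L_tw_t$ for $t\ge t_0$ and $g_t=0$ for $t<t_0$. By the hypothesis, $\|g\|_*\le1$ if $t_0$ is large. Take $(b,\theta)$ from Proposition \ref{p:b}. Conditionally on this pair, let the $\ep_t$ be independent with the strictly positive densities
\[
f_t(z)=f(z)\Bigl(1+\frac{\langle b_t,\psi_t(z)\rangle}{2L_t}\Bigr).
\]
Expanding a product of $2r+1$ such densities and using (ii), we see that the $\ep_t$ are $(2r+1)$-wise independent with density $f$.

By (i), a.s.\ $f_t=f\,(1+\langle h_t,\psi_t\rangle)$ for all large $t$, where $h_t=\al w_tu_t(\theta)$. The second derivatives of $\sqrt f$ are square integrable, so
\[
\Bigl\|\sqrt{f(\cdot-h)}-\sqrt f\,\bigl(1+\tfrac12\langle h,\psi\rangle\bigr)\Bigr\|_2\le C_f|h|^2 .
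\]
Together with $|\sqrt{1+x}-1-x/2|\le x^2$ for $x\ge-1$, this gives, for large $t$,
\[
\Bigl\|\sqrt{f_t}-\sqrt{f(\cdot-h_t)}\Bigr\|_2^2\le C_{f,\al}\Bigl(w_t^4+\int|\psi-\psi_t|^2f\Bigr).
\]
The right side is summable. Kakutani's theorem \cite{Ka} says that two product measures with equivalent factors are equivalent if the squared Hellinger distances between the factors are summable. So for almost every $(b,\theta)$, the conditional law of $\ep$ is equivalent to the law of $(h_t+\eta_t)$ given $\theta$. Averaging over $(b,\theta)$, we conclude that the two laws in the theorem have the same null sets. \qed

\section{Discussion and additional remarks}

\subsection{Random Fourier series}

After rescaling, the method of \cite{KP} for $w_t=t^{-\xi}$ uses uniform boundedness of the partial sums of $\sum\ep_tt^{-\ga}\ee^{\ii\la t}$ with $\ga=1-\xi$. For independent signs this holds whenever $\ga>1/2$, see \cite{K}. Proposition \ref{p:b} determines the corresponding range under limited independence.

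\begin{prop}
Let $r\ge2$ and $\ga_r=\frac12+\frac1{2r}$. For $2r$-wise independent uniform signs and $\ga>\ga_r$, the series a.s.\ converges uniformly. There are $(2r+1)$-wise independent uniform signs for which, at $\ga=\ga_r$, its partial sums are a.s.\ unbounded at some random point.
\end{prop}

\begin{proof}
The $L^{2r}(\TT)$-norm of the block $2^a\le t<2^{a+1}$ has the same $2r$-th moment as for independent signs. So its mean is $O(2^{a(1/2-\ga)})$. Passing to the uniform norm costs a factor $C2^{a/(2r)}$ by Nikolskii's inequality. Passing to all partial sums of the block costs the Lebesgue constant $C(a+1)$. The resulting bounds are summable for $\ga>\ga_r$.

For the second claim, apply Proposition \ref{p:b} to $g_t=c\,t^{\ga_r-1}/\ln(t+1)$ with small $c>0$. Draw conditionally independent signs $\ep_t$ with means $\re b_t$. By (ii), they are uniform and $(2r+1)$-wise independent. The conditionally centered part of $\sum\ep_tt^{-\ga_r}\cos(\varphi-\la t)$ converges a.s. The conditional means of the terms are eventually $c\cos^2(\varphi-\la t)/(t\ln(t+1))$, and their sum a.s.\ diverges.
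\end{proof}

So at the endpoint $\xi=\frac12-\frac1{2r}$ the noise series may be unbounded, although recovery is still possible by Theorem \ref{t:up}.

\subsection{Scope of the criterion}

The obstruction comes from the unknown frequencies. If they are known, Steps 4 and 5 of Section \ref{s:up} recover the amplitudes under pairwise independence as soon as $\sum w_t^2=\infty$.

The estimator of Section \ref{s:up} is designed to prove existence, and its sample sizes are far too large for practical use. The noise of Theorem \ref{t:im} has the same $(2r+1)$-dimensional marginals as an i.i.d.\ sequence, but we do not claim that it is stationary.

The criterion remains exact when the marginal law is a known Student law. For a known Gaussian marginal and $k\ge4$, our results settle all power envelopes, but leave a logarithmic gap for general ones. Proposition \ref{p:3} does not cover the Gaussian law.

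\begin{prob}
Can the factor $\ln^rt$ be removed from Theorem \ref{t:im}\,(b)? Can undamped periodicities be recovered in three-wise independent noise whose marginal law is known to be standard Gaussian?
\end{prob}

\begin{thebibliography}{99}
\bibitem{BGP} I. Benjamini, O. Gurel-Gurevich, R. Peled, On $K$-wise independent distributions and Boolean functions, arXiv:1201.3261.
\bibitem{BKR} I. Benjamini, G. Kozma, D. Romik, Random walks with $k$-wise independent increments, Electron. Commun. Probab. 11 (2006).
\bibitem{Bl} R. Blei, Multidimensional extensions of the Grothendieck inequality and applications, Ark. Mat. 17 (1979).
\bibitem{CL} J. Cuzick, T. L. Lai, On random Fourier series, Trans. Amer. Math. Soc. 261 (1980).
\bibitem{K} J.-P. Kahane, Some Random Series of Functions, 2nd ed., Cambridge Univ. Press, 1985.
\bibitem{Ka} S. Kakutani, On equivalence of infinite product measures, Ann. of Math. 49 (1948).
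\bibitem{KP} I. M. Karabash, J. Prestin, Recovery of periodicities hidden in heavy-tailed noise, arXiv:1512.08732.
\bibitem{KH} L. Kavalieris, E. J. Hannan, Determining the number of terms in a trigonometric regression, J. Time Ser. Anal. 15 (1994).
\bibitem{Kr} J.-L. Krivine, Constantes de Grothendieck et fonctions de type positif sur les sph\`eres, Adv. Math. 31 (1979).
\bibitem{LPP} N. Lev, R. Peled, Y. Peres, Separating signal from noise, arXiv:1312.6843.
\bibitem{Na} S. Narayanan, 3-wise independent random walks can be slightly unbounded, arXiv:1807.04910.
\bibitem{OD} R. O'Donnell, Analysis of Boolean Functions, Cambridge Univ. Press, 2014.
\bibitem{OZ} R. O'Donnell, Y. Zhao, On closeness to $k$-wise uniformity, arXiv:1806.03569.
\bibitem{PS} B. Pass, S. Spektor, On Khintchine type inequalities for $k$-wise independent Rademacher random variables, arXiv:1708.08775.
\bibitem{Sh} L. A. Shepp, Distinguishing a sequence of random variables from a translate of itself, Ann. Math. Statist. 36 (1965).
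\bibitem{SM} A. Swami, J. M. Mendel, Cumulant-based approach to harmonic retrieval and related problems, IEEE Trans. Signal Process. 39 (1991).
\end{thebibliography}

\end{document}
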